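# Dimension-Free Error Bounds for Randomly Perturbed Monotone Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

We study the complementarity problem on a unit box for an arbitrary continuous monotone map. Suppose that the position of the box and the constant term are perturbed by independent noise with a log-Lipschitz density. We prove that the points with residual at most $\delta$ form a set of expected squared diameter $O(\delta^{2/3})$, where residuals and distances are root mean squares. The constant depends on the noise alone, and the exponent is optimal.

Perturbing only the constant term is not enough in general. It is enough for maps $Au+\Phi(u)+q$ with $A$ positive semidefinite of bounded norm and $\Phi$ diagonal and nondecreasing: Gaussian noise in $q$ then gives the same bound up to a subpolynomial factor. For Lipschitz $\Phi$, we deduce that a regularized modulus iteration reaches a prescribed mean-square error in a number of steps independent of the dimension. A qualitative version holds on the orthant when $A$ is nonsingular and cocoercive and the solutions satisfy a moment bound.

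## 1. Introduction

Let $X$ be the orthant $\mathbb R^n_+$ or the box $[0,1]^n$, and let $F$ be continuous and monotone. The nonlinear complementarity problem (NCP) asks for $u^*\in X$ with
$$\langle F(u^*),a-u^*\rangle\ge0\qquad\text{for all }a\in X.\tag{1}$$
On the orthant, this says that $u^*$ and $F(u^*)$ are nonnegative and orthogonal. A much studied case is
$$F(u)=Au+\Phi(u)+q,\tag{2}$$
where $A$ is positive semidefinite, not necessarily symmetric, and each $\Phi_i$ is a continuous nondecreasing function of $u_i$ alone.

Problem (1) covers convex programs with bounds, saddle point problems and discrete obstacle problems [1]. Bai's modulus-based splitting methods [2] were extended to (2) in [3]. Xie and Xu [4] did the same for the variant of Wu and Li [5]. They observed that their iteration counts hardly changed with $n$, although the test matrices were not uniformly well conditioned. This raises a general question: when does a number of iterations independent of $n$ bring us close to the solution?

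For Lipschitz monotone problems with bounded solutions, the residual can be reduced at a dimension-free rate. The difficulty is that a small residual need not mean a small error. If $A=\operatorname{tridiag}(-1,2,-1)$, $\Phi=0$ and $q=-A\mathbf 1$, then $u^*=\mathbf 1$, while the point $0$ has root-mean-square residual $\sqrt{2/n}$. Accordingly, the constants in classical error bounds depend on the conditioning of the matrix [6, 7], and first-order methods have no dimension-free worst-case rate for the distance to the solution [8, Theorem 2.1.7].

Random data help. Condition numbers, error bounds and iteration counts have been estimated for perturbed or random linear programs and matrix games [9–12]. These estimates are designed for very high accuracy, but they concern linear problems and deteriorate with the dimension. In probability, the statement that all near-optimal points are close to the optimum, uniformly in $n$, is Aldous's *asymptotic essential uniqueness* [13]. It has been studied model by model; see [14].

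We prove this property for all monotone maps at once. Residuals and distances below are root mean squares.

- **Arbitrary monotone maps on the box (Theorem 1).** Perturb the position of the box and the constant term by independent noise with a log-Lipschitz density. Then, in mean square over the noise, all points with residual at most $\delta$ lie within $O(\delta^{1/3})$ of the solution. All points with gap at most $\gamma$ per coordinate lie within $O(\gamma^{1/4})$. The constants depend neither on $n$ nor on the map, and both exponents are optimal.
- **The class (2) on the box (Theorem 2).** Here Gaussian noise in $q$ alone suffices, up to a subpolynomial factor depending on $\|A\|$ and the noise level. For general monotone maps this is false, even for gradients of smooth convex functions (Example 2).
- **The class (2) on the orthant (Theorem 3).** A qualitative bound for the mean absolute error holds among approximate solutions of bounded norm. It requires Gaussian noise in $q$, a nonsingular cocoercive $A$, a Lipschitz $\Phi$ and a moment bound on the solutions.
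- **Iteration counts (Theorem 4).** In the last two settings, with $\Phi$ Lipschitz, a regularized or damped form of the iteration in [4] has a dimension-free iteration count.

The main idea is that the solution does not reveal exactly where its inactive bounds lie. A long direction along which the residual stays small would run into many of those bounds, unless there were very many such directions. Noise in the constant term rules out the second possibility.

Three tools are borrowed. Changing variables from the data to the solution is a standard device of smoothed analysis [9]. We represent monotone maps by Fitzpatrick's convex function [15]. The integration by parts in Lemma 5 is in the spirit of Wegner's estimate [16]. The main new ingredient is the one-coordinate inequality of Lemma 4.

Section 2 contains the preliminaries and the iteration. Section 3 proves the error bounds and the convergence theorem. Section 4 gives examples that show the limits of the results.

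## 2. Modulus Variables and the Iteration Method

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|y\|_n=\|y\|/\sqrt n$, and $\bar{\mathbb E}=n^{-1}\mathbb E$. The positive and negative parts of $y$ are $y_+$ and $y_-$. The letter $C$ denotes an absolute constant unless stated otherwise. Standard facts on convex functions and monotone maps can be found in [17].

Let $N_X$ be the normal cone of $X$ and $\Pi$ the projection onto $X$. For $u\in X$, put
$$\operatorname{res}(u)=\min_{y\in N_X(u)}\|F(u)+y\|_n,\qquad \operatorname{gap}(u)=\frac1n\sup_{a\in X}\langle F(u),u-a\rangle .$$
For a convex minimization problem, the *objective gap* is $1/n$ times the excess of the objective over its minimum. We denote by $D_{\rm res}(\delta)$ and $D_{\rm gap}(\gamma)$ the $\|\cdot\|_n$-diameters of $\{\operatorname{res}\le\delta\}$ and $\{\operatorname{gap}\le\gamma\}$. Both sets contain every solution.

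The natural residual is $\operatorname{Res}(u)=\|u-\bar u\|_n$, where $\bar u=\Pi(u-F(u))$. Since $u-F(u)-\bar u\in N_X(\bar u)$,
$$\operatorname{res}(\bar u)\le(1+\operatorname{Lip}F)\operatorname{Res}(u).\tag{3}$$

All our problems have the form
$$T(u+h)+g+w=0,\qquad w\in\partial\varphi(u),\qquad \varphi(u)=\sum_i\varphi_i(u_i).\tag{4}$$
Here each $\varphi_i$ is closed and convex, with $\partial\varphi_i(0)\ne\emptyset$. The $2n$ coordinates of $h$ and $g$ are independent. They have a common positive, absolutely continuous density $\rho$ with $I_\rho=\int(\rho')^2/\rho<\infty$. For (4) we define
$$\operatorname{res}(u')=\min_{w'\in\partial\varphi(u')}\|T(u'+h)+g+w'\|_n,$$
$$\operatorname{gap}(u')=\frac1n\sup_a\big\{\langle T(u'+h)+g,u'-a\rangle+\varphi(u')-\varphi(a)\big\}.$$

In the lemmas about (4), we assume that $T$ is strongly monotone and $\Lambda$-Lipschitz. Neither constant enters the final estimates. Then (4) has a unique solution $(u,w)$, and we put
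$$x=u+h,\qquad z=u+w .$$
The graph $\Gamma_i$ of $\partial\varphi_i$ is the curve $(U_i(z_i),W_i(z_i))$, where $U_i$ and $W_i$ are nondecreasing and 1-Lipschitz. If $\varphi_i$ is the indicator of $[0,\infty)$, then $U_i=(z_i+|z_i|)/2$ and $W_i=(z_i-|z_i|)/2$. Thus $z$ is the modulus variable.

**Lemma 1.** *Given $x$ and $(z_j)_{j\ne i}$, the conditional law of $z_i$ is*
$$\rho(x_i-U_i)\,\rho(-T_i(x)-W_i)\,(\pi_1\,dU_i+\pi_2\,dW_i),$$
*where $\pi_1,\pi_2\ge0$ do not depend on $z_i$.*

*Proof.* The map $(x,z)\mapsto(h,g)=(x-U(z),-T(x)-W(z))$ is a Lipschitz bijection of $\mathbb R^{2n}$. Up to sign, its Jacobian is almost everywhere
$$\det\big(DT(x)\operatorname{diag}U'+\operatorname{diag}W'\big)=\sum_{J\subseteq\{1,\dots,n\}}\det(DT(x)_{JJ})\prod_{j\in J}U_j'\prod_{j\notin J}W_j' .$$
By monotonicity, the principal minors of $DT(x)$ are nonnegative. The sum is therefore a nonnegative combination of $U_i'$ and $W_i'$ with coefficients independent of $z_i$. Apply the area formula. ∎

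We center the problem at its solution by setting
$$T_x(v)=T(x+v)-T(x),\qquad f(v)=\varphi(u+v)-\varphi(u)-\langle w,v\rangle .$$
Both $f$ and its conjugate $f^*$ are nonnegative and vanish at $0$. Note that $T_x$ does not depend on $z$.

**Lemma 2.** *Let $\epsilon>0$. There is a convex function $H\ge0$ on $\mathbb R^{2n}$, determined by $T_x$, $\Lambda$ and $\epsilon$, which has a Lipschitz gradient, vanishes at the origin, and satisfies*
$$H(c,T_x(c)-r)\le\langle c,T_x(c)\rangle+\frac{\|r\|^2}{2\epsilon},\tag{5}$$
$$\langle T_x(c),v\rangle+\langle c,y\rangle\le H(v,y)+\langle c,T_x(c)\rangle+\epsilon\|c\|^2\tag{6}$$
*for all $c,r,v,y$.*

*Proof.* The Fitzpatrick function
$$H_0(v,y)=\sup_c\{\langle T_x(c),v\rangle+\langle c,y\rangle-\langle c,T_x(c)\rangle\}$$
is closed, convex and nonnegative. Monotonicity gives $H_0(c,T_x(c))=\langle c,T_x(c)\rangle$. Take its Moreau envelope
$$H(v,y)=\min_{v',y'}\Big\{H_0(v',y')+\frac{\Lambda^2\|v-v'\|^2+\|y-y'\|^2}{2\epsilon}\Big\}.$$
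Then (5) is immediate. Inequality (6) follows from the definition of $H_0$, Young's inequality and $\|T_x(c)\|\le\Lambda\|c\|$. ∎

We now state the iteration for (2). Suppose that each $\Phi_i$ is nondecreasing and $L$-Lipschitz on $\mathbb R$.

**Method 1** (modulus iteration). Choose $\omega>0$, $\mu\ge0$ and $\alpha\in\{1,2\}$. Put $A_\mu=A+\mu I$ and
$$r(u)=\omega\big[u-\Pi\big(u-\omega^{-1}(F(u)+\mu u)\big)\big].$$
Starting from $u^0=0$, compute
$$u^{k+1}=u^k-\alpha(\omega I+A_\mu)^{-1}r(u^k).\tag{7}$$

On the orthant with $\mu=0$, we have $2r(u)=\omega u+F(u)-|F(u)-\omega u|$. For $\alpha=2$, (7) then becomes
$$(\omega I+A)u^{k+1}=|(A-\omega I)u^k+\Phi(u^k)+q|-\Phi(u^k)-q,$$
which is the method NMI of [4]. For $\alpha=1$, it is the method of [4] with $\Omega=\omega I$ and the splitting $A=(2A+\omega I)-(A+\omega I)$.

**Lemma 3.** *Let $\omega\ge2L$, let $\mathcal M$ be the map (7) with $\alpha=2$, and put $\|e\|_*=\|(\omega I+A_\mu)e\|$. For $e=u-u'$,*
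$$\|\mathcal Mu-\mathcal Mu'\|_*^2\le\|e\|_*^2-4\omega\langle A_\mu e,e\rangle+\frac{2L}{\omega}\|A_\mu e\|^2 .$$

*Proof.* Put $y=A_\mu e$. The number $r_i(u)-r_i(u')$ is a convex combination of $\omega e_i$ and $y_i+d_ie_i$ for some $d_i\in[0,L]$. Hence the $i$th entry of $(\omega I+A_\mu)(\mathcal Mu-\mathcal Mu')$ lies between $y_i-\omega e_i$ and $\omega e_i-y_i-2d_ie_i$. The square of the latter number is
$$(\omega e_i-y_i)^2+4d_i\big(e_iy_i-(\omega-d_i)e_i^2\big)\le(\omega e_i-y_i)^2+\frac{2L}\omega y_i^2 .$$
Sum over $i$ and use $\|\omega e-y\|^2=\|e\|_*^2-4\omega\langle y,e\rangle$. ∎

## 3. Convergence Theory

We first study an auxiliary maximization problem that searches for a distant approximate solution of (4). It is used only in the analysis.

Fix $R\ge1$, $S\in(0,\infty]$ and $0<2t\le\tau\le1$. Put
$$K=\sup_{|y|\le S,\ |s|\le2R}\Big(\frac{\rho(y)}{\rho(y+s)}\Big)^2,\qquad \eta_i=\mathbb P\big(|h_i|>S\text{ or }|g_i|>S\text{ or }|u_i|>R\big),$$
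and let $\eta$ be the average of the $\eta_i$. Set $\ell=1$ if every $\varphi_i$ is the indicator of an interval, and $\ell=\log(1+2R/t)$ otherwise.

Let $\xi,\zeta\in\mathbb R^n$ have independent coordinates with density $\nu(s)=e^{-|s|}/2$, independent of $(h,g)$. Let $w_i^{\max}$ and $w_i^{\min}$ be the supremum and infimum of $W_i$ on $\{|U_i|\le R\}$. Define
$$\chi_i^+=\mathbf 1\{w_i+t\zeta_i<w_i^{\max}-2\tau\},\qquad \chi_i^-=\mathbf 1\{w_i+t\zeta_i>w_i^{\min}+2\tau\}.$$
These weights are needed only for the orthant; on the box both equal 1. Put
$$\psi(s)=\frac{s_+^2}{1+s_+^2},\qquad \psi_i(s)=\chi_i^+\psi(s)+\chi_i^-\psi(-s),\qquad \Psi(v)=\sum_i\psi_i(v_i).$$
Then $0\le\psi_i\le1$, $|\psi_i'|\le1$, $\langle\nabla\Psi(v),v\rangle\le2\Psi(v)$ and $\|\nabla\Psi\|^2\le4\Psi$.

Given $\kappa,\lambda>0$, take $H$ from Lemma 2 with $\epsilon=t\lambda$, and consider
$$m=\max_{v,b}\Big\{\kappa\Psi(v)+\langle\xi,v\rangle-\frac\lambda2\|v\|^2-\frac{H(v,t\zeta-b)+f(v)+f^*(b)}t\Big\}.\tag{8}$$
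Comparison with $(v,b)=(0,0)$, together with (5) and (6), shows that maximizers exist and have norm $O(1+\|\xi\|+\|\zeta\|)$. The implied constant does not depend on $(x,z)$. This justifies the integrations below.

Choose a maximizer $(v,b)$ measurably. Put $y=t\zeta-b$ and $(p',a)=\nabla H(v,y)$. The optimality conditions are
$$b\in\partial f(a),\qquad p\in\partial f(v),\qquad p+p'=t\big(\xi+\kappa\nabla\Psi(v)-\lambda v\big).\tag{9}$$
In particular, $(u_i+v_i,w_i+p_i)$ and $(u_i+a_i,w_i+b_i)$ lie on $\Gamma_i$, and
$$e_i=(p_iv_i+b_ia_i)/t\ge0 .$$

The next lemma says that a coordinate of $v$ can be large only if it carries energy $e_i$ or is sensitive to $\xi_i$.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that, with $\Theta=C_0KR\ell$ and for all $\kappa,\lambda>0$,*
$$\mathbb E\psi_i(v_i)\le\Theta\big(\mathbb Ee_i+\mathbb E\xi_iv_i+t/\tau\big)+\eta_i .$$

*Proof.* Call an outcome *good* if $|h_i|,|g_i|\le S$, $|u_i|\le R$ and $t|\zeta_i|\le\tau$. The other outcomes contribute at most $\eta_i+t/\tau$. We estimate $\chi_i^+\psi(v_i)$ on good outcomes; the other term is treated by reflection. On a good outcome with $\chi_i^+=1$,
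$$w_i+\tau<w_i^{\max}.\tag{10}$$
Condition on $x$ and on $z_j,\xi_j,\zeta_j$ for $j\ne i$. For the rest of the proof we drop the index $i$.

*Step 1: the value function.* Put $s=\xi+W/t$ and $s'=\zeta+W/t$. By Lemma 1, the law of $(z,s,s')$ is
$$P(z,s,s')\,(\pi_1dU+\pi_2dW)\,ds\,ds',$$
where
$$P=\rho(x_i-U)\,\rho(-T_i(x)-W)\,\nu(s-W/t)\,\nu(s'-W/t).$$
The weights $\chi^\pm$ depend only on $s'$. Use $y$ in place of $b$ as the variable in (8). Since $\varphi(U)+\varphi^*(W)=UW$, the remaining terms that involve $(z,\xi,\zeta)$ are
$$sv-\big[\varphi(U+v)+\varphi^*(ts'-y)-U(ts'-y)\big]/t .$$
Hence $m=m(U,s,s')$.

For fixed $s'$, this function is Lipschitz in $(U,s)$ when $(z,s)$ ranges over a compact set. To see this, take $U+v$ as the variable and recall that the maximizers stay bounded. The function is convex in $s$, with subgradient $v$. Thus $v$ is nondecreasing in $s$. Differentiating in $U$ with $U+v$ and $y$ fixed, and using (9), we obtain almost everywhere
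$$\partial_sm=v,\qquad \partial_Um=(b-p)/t.\tag{11}$$
Moreover,
$$s\nu(s)=-\frac d{ds}\big[(1+|s|)\nu(s)\big].\tag{12}$$
Writing $d_sv$ for the Stieltjes measure of $v$ in $s$, integration by parts therefore gives
$$\mathbb E\,\xi v\ge\iiint P\;d_sv\;\pi_1dU\,ds'.\tag{13}$$

*Step 2: one cell.* Fix $s'$ with $\chi^+=1$ and integers $k,l$. Suppose that some good $z$ satisfies $kt\le W<(k+1)t$. Put
$$\mathcal A=\{z:|U|\le R,\ kt\le W\le(k+2)t\},\qquad I=U(\mathcal A),\qquad J=(2l,2l+2).$$
By (10), the arc $\mathcal A$ reaches the level $(k+2)t$. Apart from countably many values, $U\in I$ determines $z$. Define
$$Q=\int_I\Big[\int_J(e+t)\,ds+\int_Jd_sv\Big]dU .$$
We claim that
$$\int_{\mathcal A\cap\{W<(k+1)t\}}\int_J\psi(v)\,ds\,dU\le CR\ell\,Q.\tag{14}$$

We first show that $v$ is nearly constant on the cell. For $U$ in the interior $I^\circ$ of $I$, let
$$j(U)=\frac1t\int_{\{z':\,U(z')\in I^\circ\}}\frac{dW(z')}{|U-U(z')|+t}.$$
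Then $\int_Ij\,dU\le4\ell$; for indicators, $j=0$.

If $U+a\in I^\circ$, then $|b|\le2t$ and $|b|/t\le(|a|+t)j(U)$. Hence $(b/t)^2\le(e+2t)j(U)$. Otherwise $|a|\ge\operatorname{dist}(U,\partial I)$, and so $|b|\le ab/\operatorname{dist}(U,\partial I)$. The same alternative holds for $(v,p)$. Thus (11) gives
$$|\partial_Um|\le2\sqrt{(e+2t)j(U)}+\frac e{\operatorname{dist}(U,\partial I)}.\tag{15}$$

Put
$$V(U)=\int_{2l}^{2l+1}\big[m(U,s+1,s')-m(U,s,s')\big]ds.$$
This is a weighted average of $v$ over $J$, so $|v-V|\le\int_Jd_sv$. Also $|V'|\le\int_J|\partial_Um|\,ds$.

Let $k_0$ be the integral over $I\times J$ of the first term in (15). By Cauchy–Schwarz, $k_0^2\le C\ell Q$. Let $V_0$ be the value of $V$ at the midpoint of $I$. Integrate (15) from the midpoint to $U$, and then integrate over $U\in I$. By Fubini's theorem, the second integration cancels the denominator of the last term. We get
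$$\int_I\int_J(|v-V_0|-k_0)_+\,ds\,dU\le CQ.\tag{16}$$

We next bound $V_0$ from above. For $w'\in((k+1)t,(k+2)t)$, let $u'(w')$ be the least value of $U$ on $\mathcal A\cap\{W=w'\}$. If $U<u'(w')<U+v$, monotonicity of $\Gamma$ gives $W\le w'\le W+p$. Therefore
$$\frac1t\int v\,\mathbf 1\{U<u'(w')<U+v\}\,dw'\le\frac{vp}t\le e .$$
So there is one such point $u'$ for which
$$\int_{\min I}^{u'}\int_J\big(v-(u'-U)\big)_+\,ds\,dU\le Q.\tag{17}$$

Put $d=u'-\min I\le2R$ and $V_1=\min\{1,(V_0-k_0)_+\}$. By (16) and (17),
$$\frac{V_1^2d}{4R}\le\int_0^d(V_1-\varsigma)_+\,d\varsigma\le CQ .$$
Finally,
$$\psi(v)\le3V_1^2+12k_0^2+3(|v-V_0|-k_0)_+ .$$
Every point of $\mathcal A$ with $W<(k+1)t$ has $U\le u'$. Integrating the last inequality over $[\min I,u']\times J$ proves (14).

*Step 3: the measure $\pi_1dU$.* The value of $P$ at any good point of $\mathcal A\times J$ is at most $CK$ times its value at any point of $\mathcal A\times J$. We may therefore insert the weight $P$ on both sides of (14), at the cost of a factor $CK$, provided that the left side is restricted to good points.

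Each $z$ lies in at most three of the arcs. Sum over $k,l$, integrate over $s'$, and use (13). The contribution of $\pi_1dU$ is at most $CKR\ell(\mathbb Ee+\mathbb E\xi v+t)$.

*Step 4: the measure $\pi_2dW$.* Choose a nondecreasing function $\tilde U:\mathbb R\to[-R,R]$ with $(\tilde U(w'),w')\in\Gamma$ for $w^{\min}<w'<w^{\max}$. For $dW$-almost every good $z$, we have $U=\tilde U(W)$.

Suppose that $v>0$. If $p>t$, then $\psi(v)\le v\le e$. If $p\le t$, then (10) and monotonicity give $U+v\le\tilde U(W+2t)$. In all cases,
$$\psi(v)\le e+\tilde U(W+2t)-\tilde U(W).$$
The integral of this difference with respect to $dW$ is at most $4Rt$.

By (10), each good $z$ with $\chi^+=1$ starts an arc of height $\tau$ inside $\{|U|\le R\}$. That arc has probability at most 1, so at such a point
$$\pi_2\,\rho(x_i-U)\,\rho(-T_i(x)-W)\le K/\tau.$$
The contribution of $\pi_2dW$ is thus at most $\mathbb Ee+4KRt/\tau$. Averaging over the conditioning completes the proof. ∎

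**Lemma 5.** *There is an absolute constant $\vartheta_0\in(0,1/4]$ with the following property. Let $0<\vartheta\le\vartheta_0$, and let $u+c$ solve (4) with $g$ replaced by $g-t\zeta/\vartheta$. Let $v^\circ$ be a measurable function of $(h,g)$, and suppose that $u,c,v^\circ$ are square integrable. Assume either*

- *$\mathbb E\operatorname{res}(u+v^\circ)^2\le\delta^2$, in which case put $\gamma=0$; or*
- *$\mathbb E\operatorname{gap}(u+v^\circ)\le\gamma$, in which case put $\delta=0$. If $T$ is a gradient, the objective gap may be used.*

*Then*
$$\bar{\mathbb E}\Psi\big((1-\vartheta)v^\circ+\vartheta c\big)\le C\vartheta\,\bar{\mathbb E}\big(\|v^\circ\|^2+\|\vartheta c\|^2\big)+\frac C{\vartheta^6}\Big[\Theta\Big(E_0+\frac t\tau+\frac\gamma t\Big)+\frac{\Theta^2\delta^2}{t^2}+\eta\Big],\tag{18}$$
*where $E_0=3(t/\vartheta)\big(I_\rho\,\bar{\mathbb E}\|u+c\|^2\big)^{1/2}$.*

*Proof.* In (8), take $\kappa=\vartheta^2/\Theta$ and $\lambda=\vartheta^2\kappa$. Write $N=\bar{\mathbb E}\|\vartheta c\|^2$ and $\bar\Psi=\bar{\mathbb E}\Psi(v)$.

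*Step 1: the test point.* There is $c^*\in\partial f(c)$ with
$$T_x(c)+c^*=t\zeta/\vartheta.\tag{19}$$
The point $u+c$ depends on $(g_i,\zeta_i)$ only through $g_i-t\zeta_i/\vartheta$. Hold this difference fixed and integrate by parts in $\zeta_i$, using (12). This gives
$$\mathbb E\zeta_ic_i=\mathbb E\zeta_i(u_i+c_i)=\frac t\vartheta\,\mathbb E\Big[(1+|\zeta_i|)\frac{\rho'(g_i)}{\rho(g_i)}(u_i+c_i)\Big].$$
Since $\mathbb E(1+|\zeta_i|)^2=5$, Cauchy–Schwarz yields $\bar{\mathbb E}\langle\zeta,c\rangle\le E_0$.

Define $\tilde c,\tilde c^*$ in the same way with $\xi$ in place of $\zeta$. They satisfy the same estimates. By independence, $\mathbb E\langle\xi,c\rangle=\mathbb E\langle\zeta,\tilde c\rangle=0$.

*Step 2: the energy.* Put
$$\mathcal E=\frac{\langle p',v\rangle+\langle a,y\rangle}t+\sum_ie_i .$$
The numerator equals $H(v,y)+H^*(p',a)$, and both terms are nonnegative. By (9),
$$\mathcal E+\lambda\|v\|^2\le\langle\xi,v\rangle+\langle\zeta,a\rangle+2\kappa\Psi(v).\tag{20}$$
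Since $f,f^*\ge0$, both $f(v)+f^*(b)$ and $f(a)+f^*(p)$ are at most $t\sum_ie_i$. The Fenchel–Young inequality and (6) therefore give
$$\langle T_x(\tilde c)+\tilde c^*,v\rangle+\langle y+b,\tilde c\rangle\le t\mathcal E+\langle T_x(\tilde c)+\tilde c^*,\tilde c\rangle+t\lambda\|\tilde c\|^2 .$$
Likewise, the Fenchel–Young inequality and (5) with $r=0$ give
$$\langle T_x(c)+c^*,a\rangle+\langle p'+p,c\rangle\le t\mathcal E+\langle T_x(c)+c^*,c\rangle .$$

Insert (9), (19) and $y+b=t\zeta$, multiply by $\vartheta/t$, and take expectations. With $\bar{\mathcal E}=\bar{\mathbb E}(\mathcal E+\lambda\|v\|^2)$, we obtain
$$\bar{\mathbb E}\langle\xi,v\rangle\le E_0+\vartheta\bar{\mathcal E}+\kappa\vartheta N,$$
$$\bar{\mathbb E}\langle\zeta,a\rangle\le E_0+\vartheta\bar{\mathcal E}+\kappa\vartheta N+2\kappa\sqrt{N\bar\Psi}.$$
Now $2\sqrt{N\bar\Psi}\le\vartheta N+\bar\Psi/\vartheta$ and $\vartheta\le1/4$. Together with (20), this gives
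$$\bar{\mathcal E}+\bar{\mathbb E}\langle\xi,v\rangle\le C\big(E_0+\kappa\vartheta N+\kappa\bar\Psi/\vartheta\big).\tag{21}$$

Put $Z=\Theta(E_0+t/\tau)+\eta$. Lemma 4 and (21) give $\bar\Psi\le C(Z+\vartheta^3N+\vartheta\bar\Psi)$. For small $\vartheta_0$, the last term can be absorbed. Since $m\le\kappa\Psi(v)+\langle\xi,v\rangle$, it follows that
$$\bar{\mathbb E}m\le C\kappa\big(Z/\vartheta^2+\vartheta N\big).\tag{22}$$

*Step 3: comparison.* We choose $b^\circ$ so that $Y=H(v^\circ,-b^\circ)+f(v^\circ)+f^*(b^\circ)$ satisfies
$$\bar{\mathbb E}Y\le\gamma+\frac{\delta^2}{t\lambda}+\frac{t\lambda}2\bar{\mathbb E}\|v^\circ\|^2.\tag{23}$$

- For the residual, choose $b^\circ\in\partial f(v^\circ)$ so that $r=T_x(v^\circ)+b^\circ$ has least norm. Then (5) gives $Y\le\langle v^\circ,r\rangle+\|r\|^2/(2t\lambda)$.
- For the gap, choose $b^\circ=-T_x(v^\circ)$. Then $Y\le f(v^\circ)+f^*(b^\circ)-\langle v^\circ,b^\circ\rangle=n\operatorname{gap}(u+v^\circ)$.
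- For the objective gap, choose $b^\circ=0$. Let $\Upsilon_x\ge0$ be the potential of $T_x$ that vanishes at $0$. Convexity gives $H(v^\circ,0)\le H_0(v^\circ,0)\le\Upsilon_x(v^\circ)$. The excess of the objective is $\Upsilon_x(v^\circ)+f(v^\circ)$.

Evaluate (8) at $v^\flat=(1-\vartheta)v^\circ+\vartheta c$ and $b^\flat=(1-\vartheta)b^\circ+\vartheta c^*$. By convexity, (5) and (19), the numerator in (8) is at most $Y+t\langle\zeta,c\rangle$. Since $v^\flat$ is independent of $\xi$,
$$\kappa\bar{\mathbb E}\Psi(v^\flat)\le\bar{\mathbb E}m+\frac\lambda2\bar{\mathbb E}\|v^\flat\|^2+\frac{\bar{\mathbb E}Y}t+E_0 .$$
Insert (22) and (23), and divide by $\kappa$. ∎

We can now prove the main result. Replacing $T(u)$ by $T(u+h)$ is the same as moving the box to $h+[0,1]^n$.

**Theorem 1.** *Let $\rho$ be a probability density whose logarithm is Lipschitz, and let all coordinates of $h,g$ be independent with density $\rho$. There is a constant $C_\rho$, depending only on $\rho$, with the following property. For every $n$ and every continuous monotone map $T:\mathbb R^n\to\mathbb R^n$, problem (1) with $X=[0,1]^n$ and $F(u)=T(u+h)+g$ satisfies*
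$$\mathbb ED_{\rm res}(\delta)^2\le C_\rho\,\delta^{2/3},\qquad \mathbb ED_{\rm gap}(\gamma)^2\le C_\rho\,\gamma^{1/2}\qquad(\delta,\gamma>0).$$

*The second bound also holds for the objective gap of $\Upsilon(u+h)+\langle g,u\rangle$ on $X$, for every convex function $\Upsilon:\mathbb R^n\to\mathbb R$. For Cauchy noise of scale $\sigma\le1$, one can take $C_\rho=C\sigma^{-8}$.*

*Proof.* First let $T$ be Lipschitz and strongly monotone. Consider (4) with any $\varphi_i$ whose domain is $[0,1]$, and take $R=\tau=1$. Then $w_i^{\max}=\infty$ and $w_i^{\min}=-\infty$. Hence $\chi_i^\pm=1$, and $\Psi(v)\ge\|v\|^2/2$ on $[-1,1]^n$.

Choose $u+v^\circ$ measurably as a point farthest from $u$ in the compact set under consideration. Apply (18) once to $v^\circ$ and once to $0$, and add. The left side is at least a fixed positive multiple of $\bar{\mathbb E}(\|v^\circ\|^2+\|\vartheta c\|^2)$. For a small absolute value of $\vartheta$, it absorbs the first term on the right. Thus, for $t\le1/2$,
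$$\bar{\mathbb E}\|v^\circ\|^2\le C\Big[\Theta\Big(\big(1+\sqrt{I_\rho}\big)t+\frac\gamma t\Big)+\frac{\Theta^2\delta^2}{t^2}+\eta\Big].\tag{24}$$

In the present theorem the $\varphi_i$ are indicators, so $\ell=1$. Take $S=\infty$. Then $\eta=0$, and $K$ and $I_\rho$ are finite. Choose $t=\delta^{2/3}$ or $t=\gamma^{1/2}$. If this value exceeds $1/2$, the claim follows from the fact that the box has diameter 1. For Cauchy noise, $K\le100\sigma^{-4}$ and $I_\rho\le\sigma^{-2}$.

For general $T$, add $j^{-1}I$ to its Yosida approximation with parameter $1/j$. These maps are Lipschitz and strongly monotone, and they converge to $T$ locally uniformly. For fixed $(h,g)$ and large $j$, the set at level $\delta$ or $\gamma$ for $T$ lies in the set at level $2\delta$ or $2\gamma$ for the approximation. Fatou's lemma gives the result. For $\Upsilon$, argue in the same way with its Moreau envelopes. ∎

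In particular, the solution is almost surely unique. Any method with a dimension-free rate for the residual or the gap now has one for the distance to the solution. For example, if $\nabla\Upsilon$ is $L$-Lipschitz, the projected gradient method has objective gap at most $L/(2k)$ after $k$ steps. Hence $\mathbb E\|u^k-u^*\|_n^2\le C_\rho\sqrt{L/k}$.

For the class (2), the bounds need not be moved.

**Theorem 2.** *Let $X=[0,1]^n$, and let $F$ have the form (2), with $A$ positive semidefinite, $\|A\|\le\beta$, and each $\Phi_i$ continuous and nondecreasing. Let $q\sim\mathcal N(\bar q,\sigma^2I)$, where $\bar q$ is arbitrary. For $0<\delta,\gamma\le1/2$,*
$$\mathbb ED_{\rm res}(\delta)^2\le\delta^{2/3}e^{C\sqrt{\log(1/\delta)}},\qquad \mathbb ED_{\rm gap}(\gamma)^2\le\gamma^{1/2}e^{C\sqrt{\log(1/\gamma)}},$$
*where $C$ depends only on $\sigma$ and $\beta$.*

*Proof.* Put $\sigma_0=\sigma/\sqrt{1+\beta^2}$. The matrix $\sigma^2I-\sigma_0^2(I+AA^T)$ is positive semidefinite. We may therefore write
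$$q=q'+Ah+g,\tag{25}$$
where $q',h,g$ are independent and $h,g\sim\mathcal N(0,\sigma_0^2I)$.

Condition on $q'$. Our problem is (4) with $T(x)=Ax+q'$ and with $\varphi_i$ equal to a primitive of $\Phi_i$ plus the indicator of $[0,1]$. The residuals of (1) and (4) coincide. By convexity of $\varphi$, the gap of (4) is at most that of (1).

Apply (24) to $T+j^{-1}I$ with $S=\sigma_0\sqrt{2\log(1/t)}$. Then
$$\eta\le4t,\qquad K\le\exp\big(4(S+1)/\sigma_0^2\big),\qquad \ell=\log(1+2/t).$$
Choose $t$ and let $j\to\infty$ as in Theorem 1. ∎

On the orthant there are no upper bounds, and a further argument is needed. We write $u^*(q)$ for the solution with constant term $q$.

**Theorem 3.** *Let $X=\mathbb R^n_+$, let $F$ have the form (2), and let $q\sim\mathcal N(\bar q,\sigma^2I)$. Assume that:*

*(a) $A$ is nonsingular and cocoercive, with $\|Av\|^2\le\beta\langle Av,v\rangle$ for all $v$;*

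*(b) each $\Phi_i$ is nondecreasing and $L$-Lipschitz on $\mathbb R$;*

*(c) $\bar{\mathbb E}\sum_iu_i^*(q+y)^4\le B$ for every $y$ independent of $q$ with independent, identically distributed, centered coordinates satisfying $\mathbb Ey_i^4\le3\sigma^4$, including $y=0$.*

*For all $\varepsilon,B'>0$, there is $\delta>0$, depending only on $\varepsilon,\sigma,\beta,L,B,B'$, with the following property. If $u^\circ$ is a measurable function of $q$ with $\mathbb E\|u^\circ\|_n^2\le B'$ and $\mathbb E\operatorname{Res}(u^\circ)^2\le\delta^2$, then*
$$\frac1n\,\mathbb E\sum_i|u_i^\circ-u_i^*|\le\varepsilon .$$

*Proof.* Limits are taken as $\delta\to0$, uniformly over all instances with the given constants. In this proof, $C$ may depend on those constants.

Condition (a) says that $\|I-2A/\beta\|\le1$, so it also holds for $A^T$. It implies that $A$ is positive definite and that $\|A\|\le\beta$. Let $\varphi_i$ be a primitive of $\Phi_i$ plus the indicator of $[0,\infty)$, and put
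$$w=-Au^*-q=\Phi(u^*)-F(u^*).$$

By (3), we may assume that $u^\circ\ge0$ and $\mathbb E\operatorname{res}(u^\circ)^2\le C\delta^2$. Put $v=u^\circ-u^*$. There is $w^\circ\in\partial\varphi(u^\circ)$ with $\bar{\mathbb E}\|Av+w^\circ-w\|^2\le C\delta^2$. Take the inner product with $v$, and note that $(w_i^\circ-w_i)v_i\ge F_i(u^*)(v_i)_+$. This gives
$$\bar{\mathbb E}\|A^Tv\|^2\to0,\qquad \bar{\mathbb E}\langle v_+,F(u^*)\rangle\to0.\tag{26}$$

*Step 1.* For fixed $R$ and $\tau$, let $\mathcal I=\{i:w_i<\Phi_i(R)-2\tau\}$. We claim that
$$\bar{\mathbb E}\Big[\sum_i\psi(-v_i)+\sum_{i\in\mathcal I}\psi(v_i)\Big]\to0.\tag{27}$$
Use (25), apply Lemma 5 conditionally on $q'$, and average. Here $w_i^{\min}=-\infty$ and $w_i^{\max}=\Phi_i(R)$. Thus $\chi_i^-=1$ always, and $\chi_i^+=1$ whenever $i\in\mathcal I$ and $\zeta_i\le0$.

For small $t/\vartheta$, condition (c) bounds $\bar{\mathbb E}\|c\|^2$. Since the $\psi_i$ are 1-Lipschitz, the left side of (27) is at most
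$$C\vartheta+C\vartheta^{-6}\Big[\Theta\Big(\frac t\vartheta+\frac t\tau\Big)+\frac{\Theta^2\delta^2}{t^2}+\mathbb P(|h_1|>S)+R^{-4}\Big].$$
Increasing $R$ only enlarges $\mathcal I$. Choose $\vartheta$ small, then $R$ and $S$ large, then $t$ small, and finally let $\delta\to0$. This proves (27).

Regard vectors as random variables, with the index $i$ chosen uniformly. By (27), $v_-$ and $v_+\mathbf 1_{\mathcal I}$ tend to zero in probability. Since $v_-\le u^*$, condition (c) gives $v_-\to0$ in $L^2$. Since $v$ is bounded in $L^2$, we also have $v_+\mathbf 1_{\mathcal I}\to0$ in $L^{4/3}$.

*Step 2.* Let $y\sim\mathcal N(0,\sigma^2I)$ be independent of $q$, and let $(\hat u,\hat w)$ be the solution for $q+y$. The vector
$$\Delta=\hat w-w=-A(\hat u-u^*)-y$$
is bounded in $L^2$. By (26) and independence, $\bar{\mathbb E}\langle v,\Delta\rangle\to0$. Since $\hat w_i\le\Phi_i(\hat u_i)$,
$$(\Delta_i)_+\le\begin{cases}L\hat u_i+F_i(u^*),&i\in\mathcal I,\\ L(\hat u_i-R)_++2\tau,&i\notin\mathcal I.\end{cases}$$
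Step 1, (26) and (c) show that $\limsup\bar{\mathbb E}\langle v_+,\Delta_+\rangle\le C(R^{-1}+\tau)$. As $R$ and $\tau$ are arbitrary, this limit is zero. Hence
$$\bar{\mathbb E}\langle v_+,\Delta_-\rangle=\bar{\mathbb E}\big[\langle v_+,\Delta_+\rangle-\langle v_-,\Delta\rangle-\langle v,\Delta\rangle\big]\to0.\tag{28}$$

*Step 3.* Fix $M\ge1$. Given $q$, call $i$ *typical* if
$$\mathbb P(\Delta_i\le M,\ \hat u_i\le M\mid q)\ge1/2.$$
By Markov's inequality, the expected fraction of atypical indices is at most $C/M^2$.

Let $d$ be $M+1$ times the $i$th unit vector, and let $(\tilde u,\tilde w)$ be the solution for $q+y+d+Ad$. Then
$$A(\tilde u-\hat u+d)+(\tilde w-\hat w+d)=0 .$$
Taking the inner product with $\tilde u-\hat u+d$ and using monotonicity, we get
$$(\tilde u_i-\hat u_i+M+1)(\tilde w_i-\hat w_i+M+1)\le0 .$$
If $\Delta_i\le M$ and $\hat u_i\le M$, the first factor is positive. It follows that $\tilde w_i\le w_i-1$.

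By Cauchy–Schwarz, the translate by $d+Ad$ of a set of $\mathcal N(0,\sigma^2I)$-measure at least $1/2$ has measure at least
$$c_M=\tfrac14\exp\big(-(M+1)^2(1+\beta)^2/\sigma^2\big).$$
So $\mathbb E[(\Delta_i)_-\mid q]\ge c_M$ for typical $i$, and therefore
$$\bar{\mathbb E}\sum_i(v_i)_+\le c_M^{-1}\,\bar{\mathbb E}\langle v_+,\Delta_-\rangle+C/M .$$
Use (28) and then let $M\to\infty$. Together with $v_-\to0$, this proves the theorem. ∎

**Theorem 4.** *Let each $\Phi_i$ be nondecreasing and $L$-Lipschitz on $\mathbb R$.*

*(i) Under the assumptions of Theorem 2, Method 1 with $\alpha=2$ and suitable $\mu,\omega$ achieves $\mathbb E\|u^k-u^*\|_n^2\le\varepsilon^2$ within $\varepsilon^{-9/2-o(1)}$ iterations as $\varepsilon\to0$. If $L=0$, then $\varepsilon^{-3-o(1)}$ iterations suffice. The parameters and the iteration bounds depend only on $\varepsilon,\sigma,\beta,L$.*

*(ii) Under the assumptions of Theorem 3, take $\alpha=1$, $\mu=0$ and $\omega\ge\max\{1,2L,\beta\}$. Then $n^{-1}\mathbb E\sum_i|u_i^k-u_i^*|\le\varepsilon$ for all $k\ge k_1$, where $k_1$ depends only on $\varepsilon,\sigma,\beta,L,B,\omega$.*

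*Proof.* (i) For $0<\mu\le1/2$, take $\omega=2L+(\beta+1)(1+\sqrt{L/\mu})$. Then $\omega\|e\|\le\|e\|_*\le2\omega\|e\|$ and $2L\|A_\mu\|^2/\omega\le2\omega\mu$. By Lemma 3, each step multiplies squared $\|\cdot\|_*$-distances by at most $1-\mu/(2\omega)$.

The fixed point $u_\mu$ solves (1) for $F+\mu I$, so $\operatorname{res}(u_\mu)\le\mu$. Thus
$$\|u^k-u^*\|_n\le2e^{-k\mu/(4\omega)}+D_{\rm res}(\mu).$$
By Theorem 2, we may take $\mu=\varepsilon^{3+o(1)}$. Then $O((\omega/\mu)\log(1/\varepsilon))$ iterations suffice.

(ii) By Lemma 3 and condition (a), $\mathcal M$ is nonexpansive in $\|\cdot\|_*$. The iteration map is $(I+\mathcal M)/2$, so
$$\|u^{k+1}-u^*\|_*^2\le\|u^k-u^*\|_*^2-\|u^{k+1}-u^k\|_*^2 .$$
The numbers $\|u^{k+1}-u^k\|_*=\|r(u^k)\|$ are nonincreasing. Since $\omega\ge1$, it follows that
$$\operatorname{Res}(u^k)\le\|r(u^k)\|_n\le\frac{2\omega\|u^*\|_n}{\sqrt{k+1}},\qquad \|u^k\|_n\le3\|u^*\|_n .$$
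Apply Theorem 3. ∎

## 4. Examples

The first three examples show which features of the theorems cannot be improved. The fourth gives an ill-conditioned family covered by Theorem 3.

**Example 1** (the exponents are optimal). Let $F(u)=g$ on the box. This is the case $T=0$ of Theorem 1, or the case $A=0$, $\Phi=0$, $\bar q=0$ of Theorem 2. The solution is $u_i^*=\mathbf 1\{g_i<0\}$.

Move every coordinate with $|g_i|\le s$ to the opposite bound. For small $s$ and large $n$, the fraction moved is of order $s$. The new point has squared distance of order $s$ from $u^*$, residual $O(s^{3/2})$ and gap $O(s^2)$. So the exponents $2/3$ and $1/2$ cannot be increased.

**Example 2** (general maps need noise in the bounds). Let $s\not\equiv0$ be a smooth odd function supported in $[-1/4,1/4]$, with $|s''|\le1/2$. Define
$$G_\pm(p)=\sum_i\Big[\frac{p_i^2+p_i}2\pm s(p_i)\Big],\qquad G=\max\{G_+,G_-\},\qquad \Upsilon=G^* .$$
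The function $G$ is $\frac12$-strongly convex, so $\nabla\Upsilon$ is monotone and 2-Lipschitz.

Minimize $\Upsilon(u)+\langle q,u\rangle$ on $[0,1]^n$, where the $q_i$ are independent with a common positive even density. Let $p_i$ be the projection of $-q_i$ onto $[-1/2,1/2]$, and put
$$u_i^\pm=\tfrac12+p_i\pm s'(p_i).$$
Both points lie in the box and minimize $\langle p+q,\cdot\rangle$ there. For all $u$ we have $\Upsilon(u)\ge\langle p,u\rangle-G(p)$, whereas
$$\Upsilon(u^\pm)\le G_\pm^*(u^\pm)=\langle p,u^\pm\rangle-G_\pm(p).$$
Their objective gaps are therefore at most $2|\sum_is(p_i)|/n$, which tends to zero in probability. On the other hand,
$$\|u^+-u^-\|_n^2\to4\,\mathbb Es'(p_1)^2>0 .$$
One projected gradient step moves each point by $o(1)$ and makes its residual $o(1)$. Hence no dimension-free error bound holds, whatever the noise level. The diagonal form of the nonlinearity in Theorem 2 cannot be dropped.

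**Example 3** (the tails of the noise matter). Let $A=I-\mathbf 1\mathbf 1^T/n$ and $\Phi=0$ on the box, and let the $q_i$ be independent, identically distributed and centered. For $c\in\{1/4,3/4\}$, put $u^c=\Pi(c\mathbf 1-q)$. Then, as $n\to\infty$,
$$\operatorname{res}(u^c)\le\Big|c-\frac1n\sum_iu_i^c\Big|\le\mathbb E(|q_1|-\tfrac14)_++o(1).$$
The two points differ by $1/2$ wherever $|q_i|\le1/4$.

So noise supported in $[-1/4,1/4]$ gives no dimension-free bound. For Gaussian noise with $\sigma\le1$, the diameter $D_{\rm res}(\delta)$ is still bounded below by an absolute constant at $\delta=e^{-1/(32\sigma^2)}$, with probability tending to 1. Thus the polynomial dependence on $1/\sigma$ that Theorem 1 gives for Cauchy noise is impossible in Theorem 2.

**Example 4** (an ill-conditioned family on the orthant). Let $A$ be symmetric positive definite, with nonnegative entries, unit diagonal and $\|A\|\le\beta$. Let $\Phi$ satisfy (b) with $\Phi(0)=0$, and let $|\bar q_i|\le1$. Then (a) holds. Complementarity gives $u_i^*(q)\le|q_i|$ for every $q$, so (c) holds with $B$ depending only on $\sigma$.

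Theorems 3 and 4(ii) therefore apply however small the least eigenvalue of $A$ is. One such matrix is $\operatorname{tridiag}(\frac12,1,\frac12)$, whose condition number has order $n^2$.

## 5. Conclusions

Independent log-Lipschitz noise in the position of the box and in the constant term gives every continuous monotone complementarity problem on a unit box a Hölder error bound. Its exponents are optimal, and its constant depends only on the noise. For the class $Au+\Phi(u)+q$ with $\|A\|$ bounded, Gaussian noise in $q$ is enough. For Lipschitz $\Phi$, this yields dimension-free iteration counts for the regularized modulus method.

The results concern perturbed data and errors averaged over the coordinates. They do not control the largest coordinate error, and they do not cover the unperturbed test problems of [4]. The orthant theorem is qualitative, and we do not claim that the iteration exponents in Theorem 4 are optimal. We leave open whether Theorem 1 has an analogue for arbitrary monotone maps with lower bounds only, and whether the subpolynomial factor in Theorem 2 can be removed.
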